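\documentclass[11pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Sgn}{Sgn}

\begin{document}

\title[A Decentralized Separation Principle]{A Global Decentralized Separation Principle for Robots under a Sharp Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we show that one three-state observer, copied to every joint of a robot, can replace the velocity sensors in a large class of feedback loops, for all initial states. The observer reads only the position of its own joint. It needs no model, torque data, communication or gain condition. The class consists of the loops with a proper Lyapunov function that bounds the squared velocity and the acceleration, and whose sensitivity to velocity errors satisfies an Osgood condition. For these loops all states stay bounded, the velocity error tends to zero, and the dissipation of the state feedback design stays integrable. If the Osgood condition fails, no regular joint-local observer works for the whole class, even with torque data. As an application, adaptive virtual decomposition control of a revolute chain, with a saturated required velocity and known parameter bounds, achieves global asymptotic tracking from positions alone for all positive gains. We also treat small encoder noise in this application, and show that the growth condition can be dropped if the joints may broadcast one-bit alarms.
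\end{abstract}

\maketitle

\section{Introduction}

Virtual decomposition control (VDC) \cite{Zhu} builds the controller of a complex robot from laws designed for its individual links and joints. The method and its recent adaptive variants \cite{Hej} rely on measured velocities. Humaloja, Koivum\"aki, Paunonen and Mattila \cite{HKPM}, following the passivity approach of \cite{BN}, added link and joint observers whose gain conditions are stated at the subsystem level. They obtained semiglobal exponential tracking for a known model. Having no separation principle at their disposal, they analyzed the controller and the observers together, and left other VDC designs and parameter adaptation open.

This leads to a basic question about modularity. Can the observer be designed once, as a part of the joint, so that it works globally with robots and controllers of which it knows nothing?

The available results stop short of this. General separation principles are semiglobal \cite{TP,AK}, and the global version is false for general nonlinear systems \cite{MPD}. For mechanical systems there are global observers and separation results that use the model of the whole system \cite{BBL,AOV,ROS}. Particular position feedback laws are studied globally in \cite{ZDQD,NH,Lor}. Of these, \cite{ZDQD} is adaptive and restricts the initial state of its filter, and all three impose gain conditions that depend on the whole robot. Sliding mode differentiators \cite{Lev} need no model, but they need a bound on the acceleration. Their adaptive versions \cite{NM,Obe} assume that such a bound exists, while the global designs \cite{OEF,AMF} use knowledge of the plant. The recent designs \cite{Pat,Gke} are tuned to a set of initial states.

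The main contribution of this paper is an answer to the question, together with its exact range of validity.
\begin{enumerate}
\item Theorem \ref{thm:sep} gives one joint-local observer that works, from every initial state, for every loop in a class $\mathcal S(\mu)$ with
\begin{equation}\label{eq:osgood}
\int_1^\infty\frac{ds}{s\mu(s)}=\infty .
\end{equation}
The class is defined in Section \ref{sec:model} by a Lyapunov function of the state feedback design. Roughly speaking, $\mu$ is the growth of the Lipschitz constant of the controller with respect to the velocity. Theorem \ref{thm:sharp} shows that \eqref{eq:osgood} is also necessary for such an observer to exist, under a mild regularity condition that excludes ideal differentiation.
\item Theorem \ref{thm:vdc} settles the adaptive problem of \cite{HKPM} globally and for all positive gains, given parameter bounds and a saturated required velocity. By Theorem \ref{thm:noise}, a dead zone keeps the velocities and gains of this design bounded under encoder noise, up to a noise level that does not depend on the initial state.
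\item Theorem \ref{thm:alarm} shows that the obstruction comes from the lack of communication. With exact positions and finitely many one-bit alarms, we recover in finite time every continuous, forward complete controller that keeps velocities and torques bounded under state feedback.
\end{enumerate}

Several ingredients are known. The observer has the super-twisting structure of \cite{Lev}. Error-driven increasing gains go back to universal adaptive control \cite{WB} and were applied to differentiators in \cite{NM}. A term compensating for the variation of the gain appears in \cite{ES}, and our Lyapunov function is of the type used in \cite{CM}. What appears to be new is the scaling of the gain law and the estimate that it yields. If $R$ is nondecreasing, dominates the initial data of the observer, and satisfies $|\dot q|\le R$ and $|\ddot q|\le R^2$, then the velocity estimate $\hat v$ obeys
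\[
\int_0^T\frac{|\hat v-\dot q|}{R}\,dt\le\frac{C}{\ell(0)},
\]
where $\ell(0)$ is the initial gain and $C$ is an absolute constant. The estimate holds however fast $R$ grows. It can therefore be used before the closed loop is known to be bounded, and the quadratic bound on $\ddot q$ matches the growth of the Coriolis forces.

Section \ref{sec:prel} contains preliminaries and Section \ref{sec:model} the system model. The observer is designed in Section \ref{sec:obs} and the adaptive controller in Section \ref{sec:ctrl}. The positive results are stated in Section \ref{sec:stab}, and sharpness is proved on a 2-DoF robot in Section \ref{sec:ex}. Section \ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:prel}

\subsection{Notation and Solutions}

We write $\lfloor a\rceil^{1/2}=|a|^{1/2}\sgn a$ and $a_+=\max\{a,0\}$. The set-valued sign is $\Sgn$, with $\Sgn 0=[-1,1]$. The letter $C$ denotes positive absolute constants, and $K$ denotes constants that may depend on the robot, the controller and the desired trajectory. Both may change from line to line.

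Solutions are locally absolutely continuous, and differential relations hold almost everywhere. Our differential inclusions are locally bounded, measurable in time and upper semicontinuous in the state, with compact convex values. Hence solutions exist locally, and a solution that is bounded on a finite interval can be continued \cite{Fil}. Uniqueness is not needed, since the results concern all solutions.

Two absolutely continuous functions have equal derivatives almost everywhere on the set where they coincide. In particular, let $r$ be locally Lipschitz and $r_0\ge r(0)$. Then
\begin{equation}\label{eq:runmax}
\bar r(t):=\max\Big\{r_0,\ \max_{[0,t]}r\Big\}
\end{equation}
is locally Lipschitz, with $\dot{\bar r}=0$ where $r<\bar r$ and $\dot{\bar r}=\dot r$ almost everywhere else.

\subsection{A Lyapunov Function for the Super-Twisting Algorithm}

For $\sigma,w\in\mathbb R$, put
\begin{equation}\label{eq:H}
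u=\lfloor\sigma\rceil^{1/2},\qquad N=\sqrt{u^2+w^2},\qquad
H(\sigma,w)=2|\sigma|^{3/2}-\sigma w+\tfrac16|w|^3 .
\end{equation}

\begin{lemma}\label{lem:H}
The function $H$ is continuously differentiable and satisfies $N^3/C\le H\le CN^3$, $|\partial_\sigma H|\le\sqrt{10}\,N$ and $|\partial_wH|\le N^2$. For every $\varsigma\in\Sgn u$,
\begin{equation}\label{eq:Hkey}
(w-3u)\,\partial_\sigma H-\varsigma\,\partial_wH\le-\tfrac14N^2 .
\end{equation}
\end{lemma}

\begin{proof}
The inequality $u^2|w|\le\frac43|u|^3+\frac1{12}|w|^3$ gives the bounds on $H$. The derivatives are $\partial_\sigma H=3u-w$ and $\partial_wH=\frac12w|w|-\sigma$. Thus the left side of \eqref{eq:Hkey} is $-(w-3u)^2+u^2-\frac12\varsigma w|w|$. For $uw>0$ this equals $-8u^2+6uw-\frac32w^2\le-\frac14N^2$. For $uw\le0$ it is at most $-8u^2-\frac12w^2$.
\end{proof}

\section{The System Model}\label{sec:model}

\subsection{Kinematics and Dynamics}

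Our main example is the open chain with $n$ revolute joints considered in \cite{HKPM}. Let $V_i\in\mathbb R^6$ be the linear/angular velocity of link $i$ and $F_i\in\mathbb R^6$ the force/moment acting on it at joint $i$, both expressed in the base frame $\{\mathbf B_i\}$ of the link. With $V_0=0$ and $F_{n+1}=0$,
\begin{subequations}\label{eq:robot}
\begin{align}
V_i&=\mathbf U_i^TV_{i-1}+\mathbf z\dot q_i,\\
F_i&=\mathbf M_i\dot V_i+\mathbf C_i(V_i)V_i+\mathbf G_i(q)+\mathbf U_{i+1}F_{i+1},\label{eq:link}\\
\tau_i&=I_i\ddot q_i+f_i(\dot q_i)+\mathbf z^TF_i .\label{eq:joint}
\end{align}
\end{subequations}
Here $\mathbf z$ is the joint axis. The transformation matrix $\mathbf U_i=\mathbf U_i(q_i)$ and the gravity vector $\mathbf G_i$ are smooth and periodic in the joint angles. The mass matrix $\mathbf M_i$ is constant and positive definite, and $\mathbf C_i(V)$ is skew-symmetric and linear in $V$ \cite{Zhu}. The joint inertia $I_i$ is positive. The friction $f_i$, which may vanish, is nondecreasing and globally Lipschitz.

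In joint space, \eqref{eq:robot} reads $\mathbf M(q)\ddot q+\mathbf b(q,\dot q)=\tau$, where $\mathbf M$ and $\mathbf M^{-1}$ are bounded. For the kinetic energy $E=\frac12\dot q^T\mathbf M\dot q$, this form and the power balance give
\begin{equation}\label{eq:mech}
\|\ddot q\|\le K(1+\|\dot q\|^2+\|\tau\|),\qquad
\frac d{dt}\sqrt{1+E}\le K(1+\|\tau\|).
\end{equation}

\subsection{Feedback Loops with Velocity Errors}

The separation principle is not tied to \eqref{eq:robot}. Consider any plant and controller in which the controller receives a signal $\hat v=\dot q+\eta$ in place of $\dot q\in\mathbb R^n$. We write the loop as
\begin{equation}\label{eq:loop}
\dot x=\mathcal F(t,x,\eta),\qquad x=(q,\dot q,\xi)\in X,
\end{equation}
where $\xi$ collects all other states, such as parameter estimates and actuator states. The map $\mathcal F$ is continuous, and $X$ is a closed subset of a Euclidean space that is forward invariant for all inputs $\eta$. State feedback corresponds to $\eta=0$.

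\begin{definition}\label{def:S}
Let $\mu:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing. The loop \eqref{eq:loop} belongs to the class $\mathcal S(\mu)$ if there are a $C^1$ function $\nu(t,x)\ge0$, a continuous function $D(t,x)\ge0$ and a constant $c\ge1$ with the following properties. The function $\nu$ tends to infinity as $\|x\|\to\infty$ in $X$, uniformly in $t$. With $r=\sqrt{1+\nu}$, the derivatives along \eqref{eq:loop} satisfy
\begin{subequations}
\begin{gather}
\|\dot q\|\le cr,\qquad\|\ddot q\|\le c(r+\|\eta\|)^2,\label{eq:S1}\\
\dot\nu\le-D+c\,(r+\|\eta\|)\,\mu(r+\|\eta\|)\,\|\eta\|\label{eq:S2}
\end{gather}
\end{subequations}
for all $t\ge0$, $x\in X$ and $\eta\in\mathbb R^n$.
\end{definition}

The dissipation $D$ may be semidefinite, as it is in adaptive control, and it need not dominate any other term.

\begin{remark}
Let \eqref{eq:robot} be controlled by
\begin{equation}\label{eq:genctrl}
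\tau=\kappa(t,q,\hat v,\xi),\qquad\dot\xi=\phi(t,q,\hat v,\xi)
\end{equation}
with continuous $\kappa$ and $\phi$. Suppose that under state feedback $\dot\nu\le-D$, $\|x\|+\|\partial_x\nu\|\le Kr$ and $\|\tau\|\le Kr^2$. If $\kappa$ and $\phi$ are globally Lipschitz in $\hat v$, uniformly in their other arguments, then the loop belongs to $\mathcal S(1)$. Indeed, the error $\eta$ changes $\dot x$ by at most $K\|\eta\|$. Condition \eqref{eq:osgood} also admits $\mu(s)=1+\log s$, but no positive power of $s$.
\end{remark}

\section{Observer Design}\label{sec:obs}

All joints use the same observer, so in this section we omit the joint index and $q$ is scalar. The states are $\hat q$, $\hat v$ and a gain $\ell>0$. With
\[
\delta=q-\hat q,\qquad u=\ell\lfloor\delta\rceil^{1/2},
\]
the observer is
\begin{equation}\label{eq:obs}
\dot{\hat q}=\hat v+3u+2|u|\delta,\qquad
\dot{\hat v}\in\ell^2\Sgn\delta,\qquad
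\dot\ell=\ell|u| .
\end{equation}
The estimate $\hat v$ is continuous in time. Since $|\delta|^{1/2}=\dot\ell/\ell^2$, the gain law guarantees for every input that
\begin{equation}\label{eq:budget}
\int_0^T|\delta|^{1/2}dt\le\frac1{\ell(0)} .
\end{equation}

Put $w=\dot q-\hat v=-\eta$ and $\sigma=\ell^2\delta$, so that $u=\lfloor\sigma\rceil^{1/2}$ as in \eqref{eq:H}. For some $\varsigma\in\Sgn u$, the error dynamics are
\begin{equation}\label{eq:err}
\dot\delta=w-3u-2|u|\delta,\qquad\dot\sigma=\ell^2(w-3u),\qquad\dot w=\ddot q-\ell^2\varsigma .
\end{equation}
The term $2|u|\delta$ has cancelled the effect of $\dot\ell$ on $\sigma$. Lemma \ref{lem:H} now gives
\begin{equation}\label{eq:Hdot}
\frac d{dt}H(\sigma,w)\le\Big(|\ddot q|-\frac{\ell^2}4\Big)N^2 .
\end{equation}
This is useful only when the gain dominates the acceleration. The next lemma also covers the times at which it does not.

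\begin{lemma}\label{lem:obs}
Let $\dot q$ be locally Lipschitz on $[0,T)$, where $T\le\infty$, and consider a solution of \eqref{eq:obs} on this interval. Put
\[
W(t)=\max\Big\{|u(0)|,\ |\hat v(0)|,\ \max_{[0,t]}|\dot q|\Big\}.
\]
Let $R>0$ be nondecreasing and locally Lipschitz, with $W\le R$ and $|\ddot q|\le R^2$. Then the following hold.
\begin{enumerate}
\item[(i)] $|u|+|\hat v|\le CW$.
\item[(ii)] $\displaystyle\int_0^T\frac{|u|+|\eta|}R\,dt\le\frac C{\ell(0)}$.
\item[(iii)] $\ell(t)\le C\max\{\ell(0),R(t)\}$.
\item[(iv)] On an interval where $\ell^2\ge8|\ddot q|$, the function $H^{1/3}$ decreases at least at the rate $\ell^2/C$ until it vanishes, and then remains zero.
\end{enumerate}
Parts (i) and (iv) do not involve $R$.
\end{lemma}

\begin{proof}
(i) The pair $(\sigma,-\hat v)$ satisfies $\dot\sigma=\ell^2(-\hat v-3u+\dot q)$ and $-\dot{\hat v}=-\ell^2\varsigma$. With $\hat N=\sqrt{u^2+\hat v^2}$, Lemma \ref{lem:H} gives
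\[
\frac d{dt}H(\sigma,-\hat v)\le\ell^2\hat N\Big(\sqrt{10}\,|\dot q|-\frac{\hat N}4\Big).
\]
On $[0,t]$ the right side is nonpositive whenever $\hat N\ge13W(t)$. Hence $H(\sigma,-\hat v)\le CW(t)^3$, which proves (i).

(ii) Let $m=\ell+R$. By (i) and \eqref{eq:err},
\[
N\le CR\le Cm,\qquad|\dot w|\le m^2,\qquad|u|\le m|\delta|^{1/2}.
\]
We first convert \eqref{eq:budget} into a bound on $w$, in the spirit of Landau's interpolation inequality. Define the locally Lipschitz functions of time
\[
\zeta=\frac{w|w|}{m^2},\qquad
\Phi=\frac{|\delta+\zeta|-|\delta-\zeta|}2=\sgn(\delta\zeta)\min\{|\delta|,|\zeta|\}.
\]
They satisfy $|\Phi|\le|\zeta|\le C$. On the open set of times where $|\delta|<|\zeta|$, we have $\Phi=\delta\sgn w$ and $|\delta|\le C$. There \eqref{eq:err} gives
\begin{equation}\label{eq:case1}
\dot\Phi\ge|w|-C|u| .
\end{equation}
At all other times $|w|\le m|\delta|^{1/2}$ and $\Phi=\pm\zeta$. Almost everywhere on this second set,
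\[
|\dot\Phi|=|\dot\zeta|\le2|w|+C\frac{\dot m}m\le2m|\delta|^{1/2}+C\frac{\dot m}m .
\]
In both cases we obtain
\begin{equation}\label{eq:Phi}
N\le\dot\Phi+Cm|\delta|^{1/2}+C\frac{\dot m}m .
\end{equation}
Divide by $m$ and use $\dot\Phi/m=\frac d{dt}(\Phi/m)+\Phi\dot m/m^2$. Since $m$ is nondecreasing, \eqref{eq:budget} yields
\begin{equation}\label{eq:Nm}
\int_0^T\frac Nm\,dt\le\frac C{m(0)}+\frac C{\ell(0)}\le\frac C{\ell(0)} .
\end{equation}

It remains to replace $m$ by $R$. The function $Q=H^{2/3}$ is comparable to $N^2$, and it is locally Lipschitz by the gradient bounds in Lemma \ref{lem:H}. From \eqref{eq:Hdot} and $\ell^2\ge\frac12m^2-R^2$,
\[
\dot Q\le CR^2N-\frac{m^2N}C .
\]
This also holds almost everywhere on $\{N=0\}$, where both sides vanish. As $Rm^2$ is nondecreasing and $R\le m$,
\[
\frac d{dt}\,\frac Q{Rm^2}\le C\frac Nm-\frac N{CR}.
\]
The initial value of $Q/(Rm^2)$ is at most $C/\ell(0)$. Integrating and using \eqref{eq:Nm} proves (ii).

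(iii) Fix $t$ with $\ell(t)>R(t)$, and let $t_1$ be the first time at which $\ell(t_1)\ge R(t)$. Then $\ell(t_1)=\max\{\ell(0),R(t)\}$. By (i), we may apply (ii) on $[t_1,t)$ with the constant function $CR(t)$ in place of $R$. This gives
\[
\log\frac{\ell(t)}{\ell(t_1)}=\int_{t_1}^t|u|\le\frac{CR(t)}{\ell(t_1)}\le C .
\]

(iv) On such an interval, \eqref{eq:Hdot} implies $\dot H\le-\ell^2N^2/8\le-\ell^2H^{2/3}/C$.
\end{proof}

\section{Control with Observers}\label{sec:ctrl}

We use the adaptive VDC law of \cite{Zhu}, which descends from \cite{SL}, with a saturated position error and a Lipschitz parameter projection. The measured velocities are simply replaced by the outputs $\hat v_i$ of \eqref{eq:obs}.

The terms $\mathbf M_i$, $\mathbf C_i$ and $\mathbf G_i$ are linear in a vector $\theta_i$ of link parameters \cite{Zhu}. We let $f_i$ be a linear combination of known globally Lipschitz functions, and collect its coefficients and $I_i$ in a vector $\theta_{ai}$.

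\begin{assumption}\label{ass}
The kinematics and the gravitational acceleration are known. Each component of $\theta_i$ and $\theta_{ai}$ lies in a known interval $[\theta^-,\theta^+]$, and its estimate starts in $[\theta^--1,\theta^++1]$. The desired trajectory $q_d$ is $C^2$, and $q_d$, $\dot q_d$ and $\ddot q_d$ are bounded.
\end{assumption}

The projection acts componentwise by
\[
\mathcal P(\vartheta,y)=\begin{cases}
y\min\{1,\ \theta^++1-\vartheta\},&y\ge0,\\
y\min\{1,\ \vartheta-\theta^-+1\},&y<0.
\end{cases}
\]
It keeps the estimate in $[\theta^--1,\theta^++1]$. On this interval it is $1$-Lipschitz in $y$, and
\begin{equation}\label{eq:proj}
(\vartheta-\theta)\mathcal P(\vartheta,y)\le(\vartheta-\theta)y\qquad\text{for }\theta\in[\theta^-,\theta^+].
\end{equation}
The gains below are arbitrary numbers $\lambda_i,k_i,\gamma_i>0$ and positive definite matrices $\mathbf K_i$. With $e_i=q_{id}-q_i$, the required joint velocity and the estimate of its derivative are
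\begin{equation}\label{eq:req}
\dot q_{ir}=\dot q_{id}+\lambda_i\tanh e_i,\qquad
\hat a_i=\ddot q_{id}+\lambda_i\frac{\dot q_{id}-\hat v_i}{\cosh^2e_i}.
\end{equation}

\subsection{Control of Link $i$}

Starting from zero at the base, the links compute
\begin{equation}\label{eq:fwd}
\begin{gathered}
\hat V_i=\mathbf U_i^T\hat V_{i-1}+\mathbf z\hat v_i,\qquad
V_{ir}=\mathbf U_i^TV_{i-1,r}+\mathbf z\dot q_{ir},\\
\hat A_i=\mathbf U_i^T\hat A_{i-1}+\hat v_i\,\mathbf U_i'(q_i)^TV_{i-1,r}+\mathbf z\hat a_i .
\end{gathered}
\end{equation}
The regressor $Y_i$ is defined by $Y_i\theta_i=\mathbf M_i\hat A_i+\mathbf C_i(\hat V_i)V_{ir}+\mathbf G_i$. With $F_{n+1,r}=0$, the link law is
\begin{equation}\label{eq:linkc}
\begin{aligned}
F_{ir}&=Y_i\hat\theta_i+\mathbf K_i(V_{ir}-\hat V_i)+\mathbf U_{i+1}F_{i+1,r},\\
\dot{\hat\theta}_i&=\gamma_i\,\mathcal P\big(\hat\theta_i,\,Y_i^T(V_{ir}-\hat V_i)\big).
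\end{aligned}
\end{equation}

\subsection{Control of Joint $i$}

With $Y_{ai}\theta_{ai}=I_i\hat a_i+f_i(\dot q_{ir})$, the joint law is
\begin{equation}\label{eq:jointc}
\begin{aligned}
\tau_i&=Y_{ai}\hat\theta_{ai}+k_i(\dot q_{ir}-\hat v_i)+\mathbf z^TF_{ir},\\
\dot{\hat\theta}_{ai}&=\gamma_i\,\mathcal P\big(\hat\theta_{ai},\,Y_{ai}^T(\dot q_{ir}-\hat v_i)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:vdc}
Under Assumption \ref{ass}, the loop formed by \eqref{eq:robot} and \eqref{eq:req}--\eqref{eq:jointc} belongs to $\mathcal S(1)$, with
\begin{equation}\label{eq:D}
D=\sum_{i=1}^nk_i\big(\dot e_i^2+\lambda_i^2\tanh^2e_i\big).
\end{equation}
\end{lemma}

\begin{proof}
The proof is given in Appendix \ref{app:vdc}.
\end{proof}

\section{Stability of the Entire System}\label{sec:stab}

\subsection{The Separation Principle}

Connect one copy of \eqref{eq:obs} to each joint. The initial observer states are arbitrary, except that $\ell_i(0)>0$. Define $\bar r$ by \eqref{eq:runmax}, with $r=\sqrt{1+\nu}$ and
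\[
r_0=\max_i\{r(0),\,|u_i(0)|,\,|\hat v_i(0)|\}.
\]

\begin{theorem}\label{thm:sep}
Let the loop \eqref{eq:loop} belong to $\mathcal S(\mu)$, where $\mu$ satisfies \eqref{eq:osgood}. Then every maximal solution of the loop with the observers \eqref{eq:obs} has the following properties.
\begin{enumerate}
\item[(i)] It exists on $[0,\infty)$, and $x$, $\hat q_i$, $\hat v_i$ and $\ell_i$ are bounded. For a constant $K\ge1$ that depends only on $c$ and $n$,
\begin{equation}\label{eq:bound}
\int_{r_0}^{\bar r(t)}\frac{ds}{s\mu(Ks)}\le K\sum_{i=1}^n\frac1{\ell_i(0)},\qquad t\ge0.
\end{equation}
\item[(ii)] The error $\eta=\hat v-\dot q$ is integrable and tends to zero. Moreover, $\int_0^\infty D(t,x(t))\,dt<\infty$.
\item[(iii)] If $\ell_i(0)^2>8\limsup_{t\to\infty}|\ddot q_i|$, then $\hat v_i=\dot q_i$ after a finite time.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $[0,T)$ be the interval of existence. By \eqref{eq:S1}, the function $W_i$ of Lemma \ref{lem:obs} satisfies $W_i\le c\bar r$ for every joint. Part (i) of that lemma gives
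\[
r+\|\eta\|\le K_1\bar r,
\]
where $K_1\ge1$ depends only on $c$ and $n$. Put $R=cK_1\bar r$. Then $W_i\le R$, and $\|\ddot q\|\le R^2$ by \eqref{eq:S1}. Thus the same function $R$ is admissible for all joints, although none of them knows it. Part (ii) of the lemma yields
\begin{equation}\label{eq:rel}
\int_0^T\frac{\|\eta\|}{\bar r}\,dt\le CcK_1\sum_{i=1}^n\frac1{\ell_i(0)} .
\end{equation}

The function $\bar r$ increases only where $r=\bar r$, and $\dot r=\dot\nu/(2r)$. Hence \eqref{eq:S2} implies
\[
\frac{\dot{\bar r}}{\bar r\,\mu(K_1\bar r)}\le\frac{cK_1}2\,\frac{\|\eta\|}{\bar r}.
\]
Integrating and using \eqref{eq:rel} proves \eqref{eq:bound} on $[0,T)$. By \eqref{eq:osgood}, $\bar r$ is bounded, and therefore so is $x$. Lemma \ref{lem:obs}(i) and (iii) bound $u_i$, $\hat v_i$ and $\ell_i$, and $|\delta_i|=u_i^2/\ell_i^2$ is bounded as well. Consequently $T=\infty$.

Since $\bar r$ is bounded, \eqref{eq:rel} shows that $\eta$ is integrable. Its derivative is bounded by \eqref{eq:err}, so $\eta\to0$. The last term of \eqref{eq:S2} is now integrable, and $\nu\ge0$ gives $\int_0^\infty D\,dt<\infty$. Finally, (iii) follows from Lemma \ref{lem:obs}(iv), because $\ell_i$ is nondecreasing.
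\end{proof}

\begin{remark}
For $\mu=1$, the bound \eqref{eq:bound} becomes
\[
\sup_{t\ge0}\sqrt{1+\nu}\le r_0\exp\Big(K\sum_{i=1}^n\frac1{\ell_i(0)}\Big).
\]
With $\hat q(0)=q(0)$ and $\hat v(0)=0$ we have $r_0=r(0)$. The state feedback bound $r(t)\le r(0)$ is then recovered up to a factor that is the same for all initial states $x(0)$ and tends to one as the initial gains grow. The proof is unchanged if some joints keep their velocity sensors, that is, if some $\eta_i$ vanish identically.
\end{remark}

\subsection{Adaptive Tracking}

\begin{theorem}\label{thm:vdc}
Under Assumption \ref{ass}, consider the robot \eqref{eq:robot} with the observers \eqref{eq:obs} and the control law \eqref{eq:req}--\eqref{eq:jointc}. For all positive gains and all initial states of the robot and the observers, all signals are bounded and
\[
q-q_d\to0,\qquad\dot q-\dot q_d\to0,\qquad\hat v-\dot q\to0 .
\]
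If in addition $\ddot q_d$ is uniformly continuous and $\ell_i(0)^2>8\sup|\ddot q_{id}|$, then $\hat v_i=\dot q_i$ after a finite time.
\end{theorem}

\begin{proof}
Lemma \ref{lem:vdc} and Theorem \ref{thm:sep} give boundedness, $\eta\to0$, and integrability of \eqref{eq:D}. Since $\dot e$ and $\ddot e$ are bounded, Barbalat's lemma gives $e\to0$ and $\dot e\to0$.

Under the additional hypothesis, $\ddot e$ is a continuous function of the bounded and uniformly continuous signals $x,\hat v,q_d,\dot q_d,\ddot q_d$. It is therefore uniformly continuous, and Barbalat's lemma gives $\ddot e\to0$. Theorem \ref{thm:sep}(iii) now applies.
\end{proof}

No persistent excitation is required. The optional condition for finite-time exactness involves only the desired acceleration of the joint itself.

\subsection{Encoder Noise}

Measurement noise can drive the gain in \eqref{eq:obs} to infinity. A dead zone prevents this. Suppose that joint $i$ measures $q_i+d_i$, where $d_i$ is measurable and $|d_i|\le\varepsilon$. The controller uses these measurements in place of $q$. Omitting the joint index, put
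\[
\tilde\delta=q+d-\hat q,\qquad\tilde u=\ell\lfloor\tilde\delta\rceil^{1/2},\qquad
\beta=\big(|\tilde u|-\Lambda\ell\sqrt\varepsilon\big)_+,
\]
and replace \eqref{eq:obs} by
\begin{equation}\label{eq:obsn}
\dot{\hat q}=\hat v+3\tilde u+2\beta\tilde\delta,\qquad
\dot{\hat v}\in\ell^2\Sgn\tilde\delta,\qquad\dot\ell=\ell\beta .
\end{equation}

\begin{theorem}\label{thm:noise}
There is an absolute constant $\Lambda$ with the following property. For each robot, desired trajectory and control law as in Theorem \ref{thm:vdc}, there is $\varepsilon^*>0$, independent of the initial state, such that for $0<\varepsilon\le\varepsilon^*$ every maximal solution with the observers \eqref{eq:obsn} exists on $[0,\infty)$ and satisfies
\[
\|\dot q\|+\|\hat v\|+\|\ell\|+\|\tau\|\le K_0,\qquad
\limsup_{T\to\infty}\frac1T\int_0^T(\|\eta\|+D)\,dt\le K_0\sqrt\varepsilon .
\]
Here $D$ is given by \eqref{eq:D}. The constant $K_0$ depends on the initial state, but not on $\varepsilon$ or $d$.
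\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app:noise}.
\end{proof}

\subsection{Observers with One-Bit Alarms}

We return to exact measurements, and now allow the joints to broadcast alarms. Let $h_i=1+|\hat v_i|+|\tau_i|$. Joint $i$ raises an alarm
\begin{enumerate}
\item[(a)] when $h_i$ first reaches $2^jh_i(0)$, for each $j=1,2,\ldots$;
\item[(b)] at each integer time $j\ge1$ for which $\delta_i$ is not identically zero on $[j-1,j]$.
\end{enumerate}
At every alarm, all observers reset $(\ell_i,\delta_i)$ to $(4\ell_i,\delta_i/16)$ and keep $\hat v_i$. Simultaneous alarms are executed one after another. A reset leaves $\sigma_i$ and $w_i$ unchanged.

\begin{theorem}\label{thm:alarm}
Let \eqref{eq:robot} be controlled by \eqref{eq:genctrl}. Assume that the controller is forward complete, in the sense that $\xi$ is bounded on every finite interval on which $q$ and $\hat v$ are bounded. Assume also that $\dot q$ and $\tau$ are bounded along every state feedback solution, from every initial time. Then every maximal solution with the observers \eqref{eq:obs} and the above resets exists on $[0,\infty)$, has finitely many alarms, and satisfies $\hat v=\dot q$ after a finite time.
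\end{theorem}

\begin{proof}
Let $[0,T)$ be the interval of existence. Let $J_a(t)$ and $J_b(t)$ count the alarms of the two kinds up to time $t$, and put $J=J_a+J_b$. In this proof, $K$ may depend on the initial state. By (a), $\|\hat v\|+\|\tau\|\le K2^{J_a(t)}$ on $[0,t]$.

Let $t_0\le t$ be the last time at which $\eta=0$, with $t_0=0$ if there is none. If the vector $\delta$ vanishes on an interval, then so does $\eta$, by \eqref{eq:err}. Hence (b) gives $t-t_0\le J_b(t)+2$. Integrating the energy inequality in \eqref{eq:mech} from $t_0$, we obtain $\|\dot q(t)\|\le K2^{J_a}(3+J_b)\le K2^J$. Therefore
\begin{equation}\label{eq:J}
\|\ddot q\|\le K4^J,\qquad\ell_i^2\ge16^J\ell_i(0)^2 .
\end{equation}

Suppose that $J$ is unbounded. Then $\ell_i^2\ge8|\ddot q_i|$ for all $i$ on some interval $[t_1,T)$. The conclusion of Lemma \ref{lem:obs}(iv) holds there, because the resets preserve $H(\sigma_i,w_i)$.

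If $\int_{t_1}^T16^Jdt=\infty$, then $\delta$ and $\eta$ vanish from some time $t_2<T$ on. The solution is then a state feedback solution, so $\hat v$ and $\tau$ are bounded and only finitely many alarms occur.

If the integral is finite, then $T<\infty$ and $\ddot q$ is integrable by \eqref{eq:J}. Thus $q$ and $\dot q$ are bounded. So is $\hat v$, because each $H(\sigma_i,w_i)$ is nonincreasing on $[t_1,T)$. It follows that $\xi$ and $\tau$ are bounded, and again only finitely many alarms occur.

Both cases are contradictory, so $J$ is bounded. Then $\dot q$ and $\ddot q$ are bounded, and Lemma \ref{lem:obs} bounds $\delta_i$, $\hat v_i$ and $\ell_i$ after the last alarm. Forward completeness gives $T=\infty$. As the alarms (b) cease, $\delta$ and hence $\eta$ vanish for all large $t$.
\end{proof}

Theorem \ref{thm:alarm} needs neither a Lyapunov function nor a growth condition. It covers computed torque control, and also VDC with the unsaturated required velocity $\dot q_{id}+\lambda_ie_i$.

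\section{A Counterexample with a 2-DoF Robot}\label{sec:ex}

We now show that, without communication, no choice of observer can improve on \eqref{eq:osgood}. As in \cite{HKPM}, the observer may use the joint torque.

\begin{definition}\label{def:reg}
A \emph{regular local observer} is a causal system that produces a measurable signal $\hat v_i$ from $q_i$ and $\tau_i$, and that has an initial state and constants $a_0,T_0,B>0$ with the following property. If $t\le T_0$ and $|q_i|,|\tau_i|\le a_0$ on $[0,t]$, then, from this initial state, $|\hat v_i|\le B$ on $[0,t]$.
\end{definition}

This includes every differential equation or inclusion whose right side and output map are bounded near time zero, zero inputs and one initial state. In particular, it includes \eqref{eq:obs} and the usual high-gain, sliding mode and barrier observers.

\begin{theorem}\label{thm:sharp}
Let $\mu$ be as in Definition \ref{def:S}, and suppose that \eqref{eq:osgood} fails. For every regular local observer there are a robot \eqref{eq:robot} with two joints and a time-invariant $C^1$ controller such that
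\begin{enumerate}
\item[(i)] the loop belongs to $\mathcal S(\mu)$ and is globally asymptotically stable under state feedback;
\item[(ii)] with the observer at joint 1, and whatever supplies $\hat v_2$, there is an initial state from which no solution exists for all $t\ge0$.
\end{enumerate}
\end{theorem}

In the example, a slightly unbalanced rotor shakes the turntable on which it is mounted. The vibration of the turntable has a large velocity, but its amplitude is too small for the observer to react to it.

\begin{proof}
\emph{Step 1: a regular minorant of $\mu$.} For $s\ge1$, define
\[
\psi(s)=\frac1{\sqrt s}\Big(1+\int_1^s\frac{dy}{2\sqrt y\,\mu(y)}\Big),\qquad g_0=\frac1\psi .
\]
Since $\mu\ge1$ is nondecreasing, $g_0(s)\le\min\{\mu(s),\sqrt s\}$. The identity $2s\psi'=1/\mu-\psi$ gives $0\le g_0'\le g_0/(2s)$. Dividing the identity by $s$ and integrating gives
\begin{equation}\label{eq:gint}
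\int_1^\infty\frac{ds}{sg_0(s)}\le2+\int_1^\infty\frac{ds}{s\mu(s)}<\infty .
\end{equation}
In particular $g_0(s)\to\infty$. Let $g(s)$ be $g_0(|s|)$ multiplied by a smooth cutoff with values in $[0,1]$ that vanishes for $|s|\le1$ and equals one for $|s|\ge2$. Then $g$ is $C^1$ and $|g'|+|gg'|\le C$.

\emph{Step 2: the robot and the controller.} Joint 1 turns a table about the vertical axis. Joint 2 turns a rotor about a horizontal axis, and the axes meet at the center of mass of the rotor. In its own frame, the rotor has angular velocity $(\dot q_2,\dot q_1\cos q_2,-\dot q_1\sin q_2)$. Its inertia matrix is $\frac12I_{3\times3}$, with an additional entry $a\in(0,\frac18]$ in positions $(1,2)$ and $(2,1)$. The table and joint inertias are chosen so that
\[
E=\tfrac12(\dot q_1^2+\dot q_2^2)+a\cos q_2\,\dot q_1\dot q_2 .
\]
There is no gravity torque, and we take $f_i(\dot q_i)=\dot q_i$. Put
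\[
b=a\cos q_2,\qquad j=\sqrt{1-b^2},\qquad
\mathbf J=\begin{bmatrix}1&b\\0&j\end{bmatrix},\qquad\omega=\mathbf J\dot q .
\]
Then $E=\frac12\|\omega\|^2$, and $\mathbf J$ is the Jacobian of the change of coordinates $q\mapsto(q_1+a\sin q_2,\int_0^{q_2}j)$. The equations of motion are therefore
\begin{equation}\label{eq:rotor}
\mathbf J^T\dot\omega=\tau-\dot q .
\end{equation}
The controller contains a copy of \eqref{eq:rotor} and does not use $\hat v_2$:
\begin{equation}\label{eq:exctrl}
\begin{gathered}
\mathbf J^T\dot\xi=\tau-\mathbf J^{-1}\xi,\qquad\tau_1=-\tanh q_1,\\
\tau_2=-\tanh q_2+\alpha\,g(\xi_2)\cos q_2\,\big(\hat v_1+b\xi_2/j\big).
\end{gathered}
\end{equation}
Here $\alpha\in(0,1]$ is a small absolute constant.

\emph{Step 3: proof of (i).} The error $\tilde\omega=\xi-\omega$ satisfies
\[
\frac d{dt}\|\tilde\omega\|^2=-2\|\mathbf J^{-1}\tilde\omega\|^2\le-\|\tilde\omega\|^2 .
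\]
The last bracket in \eqref{eq:exctrl} equals $\omega_1+\eta_1+b\tilde\omega_2/j$. Write $g=g(\xi_2)$ and $Z^2=\|\omega\|^2+\|\tilde\omega\|^2+\|\tilde\omega\|^4$, and define
\[
\nu=E+\sum_{i=1}^2\log\cosh q_i+\|\tilde\omega\|^2+\|\tilde\omega\|^4-\alpha g\,\omega_1\sin q_2 .
\]
Differentiating $\sin q_2$ in the last term cancels the power $\alpha g\omega_1\dot q_2\cos q_2$ supplied by $\tau_2$. Since $\|\dot q\|^2\ge\frac12\|\omega\|^2$, we are left with
\[
\dot\nu\le-\tfrac12Z^2+\alpha g|\dot q_2|\big(|\eta_1|+\|\tilde\omega\|\big)+\alpha g|\dot\omega_1|+\alpha|g'\dot\xi_2\omega_1| .
\]
The terms with $g$ or $g'$ vanish unless $|\xi_2|>1$. In that case $1\le|\xi_2|\le\sqrt2Z$, and $g^2\le|\xi_2|$ gives $g+g\|\tilde\omega\|\le CZ$. Moreover, $|\dot\omega_1|\le CZ$ by \eqref{eq:rotor}, and $|g'\dot\xi_2|\le C(Z+|\eta_1|)$ by \eqref{eq:exctrl} and Step 1. For small $\alpha$ it follows that
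\[
\nu\ge\tfrac14Z^2+\sum_{i=1}^2\log\cosh q_i,\qquad
\dot\nu\le-\tfrac14Z^2+C(1+g)Z|\eta_1| .
\]
Now $Z\le2r$ and $|\xi_2|\le3r$. As $g_0(s)/\sqrt s$ is nonincreasing, $g\le g_0(3r)\le\sqrt3\,\mu(r)$. This proves \eqref{eq:S2}, and \eqref{eq:S1} follows from \eqref{eq:mech} and $g\le CZ$.

For $\eta=0$, a solution with $Z\equiv0$ has $0=\tau=-\tanh q$, and hence $q=0$. LaSalle's principle gives global asymptotic stability.

\emph{Step 4: proof of (ii).} Decreasing the constants in Definition \ref{def:reg}, assume that $a_0\le\frac12$ and $T_0\le a_0/8$. Choose $a=a_0/4$. Start the observer in the state given by that definition, and take
\[
q(0)=0,\qquad\omega_1(0)=0,\qquad\xi(0)=\omega(0),
\]
with $\omega_2(0)$ to be chosen below. Suppose that a solution exists on $[0,T_0]$. Then $\xi\equiv\omega$, and \eqref{eq:rotor} gives
\[
\omega_1=-q_1-\int_0^t\tanh q_1,\qquad q_1=-a\sin q_2+\int_0^t\omega_1 .
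\]
As long as $|q_1|\le a_0$, we have $|\omega_1|\le2$ and hence $|q_1|\le a+2T_0\le a_0/2$. These bounds therefore hold on all of $[0,T_0]$. Since $|\tau_1|\le|q_1|$, regularity gives $|\hat v_1|\le B$ on $[0,T_0]$, however large $\omega_2(0)$ is.

The second row of \eqref{eq:rotor} now reads
\[
j\dot\omega_2=\alpha a\,g(\omega_2)\cos^2q_2\,\dot q_2+\alpha g(\omega_2)\hat v_1\cos q_2-\tanh q_2-\dot q_2-b\dot\omega_1 .
\]
While $\omega_2\ge2$, we have $g(\omega_2)\le\omega_2\le\dot q_2$ and $|\dot\omega_1|\le3\dot q_2$. With $\gamma=\alpha a/4$ and a constant $K_B$ that depends only on $B$, we get
\begin{equation}\label{eq:pump}
\dot\omega_2\ge\big(4\gamma\,g(\omega_2)\cos^2q_2-K_B\big)\dot q_2 .
\end{equation}
By \eqref{eq:gint}, there is $s_0\ge2$ such that
\[
g(s_0)\ge\frac{K_B}\gamma,\qquad\int_{s_0}^\infty\frac{ds}{sg(s)}<\gamma T_0 .
\]
The function $G(s)=\int_{s_0}^sdy/g(y)$ maps $[s_0,\infty)$ onto $[0,\infty)$, because $g(y)\le\sqrt y$. Choose $\omega_2(0)=G^{-1}(2\gamma)$. While $\omega_2\ge s_0$, the angle $q_2$ increases, and \eqref{eq:pump} gives
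\[
\frac d{dt}G(\omega_2)\ge\gamma(1+2\cos2q_2)\dot q_2 .
\]
Hence $G(\omega_2)\ge\gamma(2+q_2+\sin2q_2)\ge\gamma(1+q_2)$. It follows that $\omega_2$ never falls to $s_0$, and that $\dot q_2\ge\omega_2\ge G^{-1}(\gamma q_2)$ throughout $[0,T_0]$. Therefore
\[
T_0\le\int_0^\infty\frac{dy}{G^{-1}(\gamma y)}=\frac1\gamma\int_{s_0}^\infty\frac{ds}{sg(s)}<T_0,
\]
which is a contradiction.
\end{proof}

\begin{remark}
The state $\xi$ only serves to make the example independent of $\hat v_2$. If joint 2 has a velocity sensor, $\xi_2$ can be replaced by $\omega_2$, and the same proof gives a static counterexample.
\end{remark}

\section{Conclusions}\label{sec:concl}

By Theorems \ref{thm:sep} and \ref{thm:sharp}, a single regular local observer can serve all loops in $\mathcal S(\mu)$ globally if and only if $\mu$ satisfies the Osgood condition, and in that case \eqref{eq:obs} is such an observer. A VDC design in such a class can thus be carried out as if the velocities were measured, and the observers need no change when links are added or the controller is replaced. For open revolute chains this gave global adaptive tracking without gain conditions.

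The transient bounds depend on the robot and are not claimed to be uniform in the number of links. Under noise we bounded the tracking errors only through the time average of $D$. Sampled implementations remain to be analyzed.

\appendix

\section{Proof for Lemma \ref{lem:vdc}}\label{app:vdc}

Let $X$ be the set of states whose parameter estimates lie in the enlarged intervals of Assumption \ref{ass}. Put
\[
S_i=V_{ir}-V_i,\qquad s_i=\dot q_{ir}-\dot q_i=\dot e_i+\lambda_i\tanh e_i,
\]
and let $\tilde F_i=F_{ir}-F_i$, $\tilde\theta_i=\hat\theta_i-\theta_i$ and $\tilde\theta_{ai}=\hat\theta_{ai}-\theta_{ai}$. The virtual power flows at the two ends of link $i$ are $p_{\mathbf B_i}=S_i^T\tilde F_i$ and $p_{\mathbf T_i}=S_i^T\mathbf U_{i+1}\tilde F_{i+1}$, with $p_{\mathbf T_0}=p_{\mathbf T_n}=0$. Define
\[
\nu_{\mathbf B_i}=\frac12S_i^T\mathbf M_iS_i+\frac{\|\tilde\theta_i\|^2}{2\gamma_i},\qquad
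\nu_{ai}=\frac12I_is_i^2+\frac{\|\tilde\theta_{ai}\|^2}{2\gamma_i},
\]
and
\[
\nu_0=\sum_{i=1}^n(\nu_{\mathbf B_i}+\nu_{ai}),\qquad
\nu=\nu_0+\sum_{i=1}^n2k_i\lambda_i\log\cosh e_i .
\]
The required velocities and the parameter estimates are bounded. Hence $1+\nu_0$ is comparable to $1+\|\dot q\|^2$, and $\nu$ tends to infinity with $\|x\|$, uniformly in $t$.

First let $\eta=0$, so that $\hat V_i=V_i$, $\hat A_i=\dot V_{ir}$ and $\hat a_i=\ddot q_{ir}$. Comparing \eqref{eq:linkc} with \eqref{eq:link} and \eqref{eq:jointc} with \eqref{eq:joint} gives
\begin{align*}
\mathbf M_i\dot S_i+\mathbf C_i(V_i)S_i+\mathbf K_iS_i+Y_i\tilde\theta_i&=\tilde F_i-\mathbf U_{i+1}\tilde F_{i+1},\\
I_i\dot s_i+f_i(\dot q_{ir})-f_i(\dot q_i)+k_is_i+Y_{ai}\tilde\theta_{ai}&=-\mathbf z^T\tilde F_i .
\end{align*}
We use the skew-symmetry of $\mathbf C_i$, the monotonicity of $f_i$, inequality \eqref{eq:proj}, and the relation $\mathbf zs_i=S_i-\mathbf U_i^TS_{i-1}$. These yield the usual virtual stability inequalities
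\[
\dot\nu_{\mathbf B_i}\le-S_i^T\mathbf K_iS_i+p_{\mathbf B_i}-p_{\mathbf T_i},\qquad
\dot\nu_{ai}\le-k_is_i^2+p_{\mathbf T_{i-1}}-p_{\mathbf B_i}.
\]
The power flows cancel in the sum, so $\dot\nu_0\le-\sum_ik_is_i^2$. Expanding $s_i^2$ gives $\dot\nu\le-D$.

Now let the controller receive $(q+d,\dot q+\eta)$. The position error $d$ is included for use in Appendix \ref{app:noise}. The quantities $Y_i$, $Y_{ai}$, $V_{ir}-\hat V_i$, $\dot q_{ir}-\hat v_i$ and $\tau$ are affine in the velocity input. Their coefficients are bounded and globally Lipschitz in the position input, uniformly in $t$ and in the parameter estimates. Each of these quantities is therefore bounded by $K(1+\|\dot q\|+\|\eta\|)$. Each differs from its state feedback value by at most $K(\|\eta\|+\|d\|(1+\|\dot q\|))$.

Only the derivatives of $\dot q$ and of the parameter estimates are affected by $d$ and $\eta$. The gradients of $\nu$ and $\nu_0$ with respect to $\dot q$ are bounded by $K(1+\|\dot q\|)$, and those with respect to the estimates are bounded by $K$. Since $\mathcal P$ is Lipschitz in its second argument,
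\begin{equation}\label{eq:pert}
\begin{gathered}
\dot\nu\le-D+\Delta,\qquad\dot\nu_0\le-\sum_{i=1}^nk_is_i^2+\Delta,\\
\Delta=K(1+\|\dot q\|+\|\eta\|)\big(\|\eta\|+\|d\|(1+\|\dot q\|)\big).
\end{gathered}
\end{equation}
For $d=0$ this gives \eqref{eq:S2} with $\mu=1$. The bound on $\tau$ and \eqref{eq:mech} give \eqref{eq:S1}. In fact \eqref{eq:S1} holds for every $d$, and with $\nu_0$ in place of $\nu$. \qed

\section{Proof for Theorem \ref{thm:noise}}\label{app:noise}

\subsection*{Estimates for one joint}

Assume that $\varepsilon\le1/200$. Define $\delta$, $u$, $\sigma$, $w$, $N$, $Q$ and $W$ from the true position, as in Section \ref{sec:obs}, and put $\rho=\ell\sqrt\varepsilon$. Then $|\tilde u-u|\le2\rho$. For $\Lambda\ge2$ it follows that $\beta\le|u|$, that $\beta=0$ unless $|u|>(\Lambda-2)\rho$, and that
\begin{equation}\label{eq:nbudget}
|\delta|^{1/2}\le\dot\ell/\ell^2+(\Lambda+2)\sqrt\varepsilon .
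\end{equation}
The error dynamics become
\[
\dot\sigma=\ell^2(w-3u+\chi),\qquad\dot w=\ddot q-\ell^2\varsigma,\qquad|\chi|\le6\rho+2\varepsilon|u|,
\]
where $|\varsigma|\le1$, and $\varsigma=\sgn u$ if $|u|>\rho$. If $|u|\le\rho$, the left side of \eqref{eq:Hkey} is at most $-8u^2-\frac12w^2+6\rho N$. In both cases,
\begin{equation}\label{eq:nkey}
(w-3u+\chi)\,\partial_\sigma H-\varsigma\,\partial_wH\le-\tfrac15N^2+25\rho N .
\end{equation}
This is an algebraic inequality, valid for any second argument $w$. Apply it to $(\sigma,-\hat v)$ as in Lemma \ref{lem:obs}(i). Since $\rho$ is nondecreasing, we get
\begin{equation}\label{eq:n1}
|u|+|\hat v|\le C(W+\rho).
\end{equation}

Fix $t$ and a constant $R\ge\max\{W(t),\ell(0)\}$ such that $|\ddot q|\le R^2$ on $[0,t]$. We claim that, for a suitable absolute constant $\Lambda$ and all $t_1\le t$,
\begin{equation}\label{eq:n2}
\ell(t)\le CR,\qquad
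\int_{t_1}^t|\eta|\le C+CR\Big(\frac1{\ell(t_1)}-\frac1{\ell(t)}+\sqrt\varepsilon\,(t-t_1)\Big).
\end{equation}
Since $Q$ is comparable to $N^2$, we can choose absolute constants $\Lambda_1$ and $\Lambda\ge2$ such that
\[
N>(\Lambda-2)\rho\ \Longrightarrow\ Q>\Lambda_1\rho^2\ \Longrightarrow\ N\ge500\rho .
\]
Suppose that $\ell$ reaches $5R$ at a time $t_2\le t$, and put $\Theta=(Q/\ell^2-\Lambda_1\varepsilon)_+$. At times in $[t_2,t]$ where $\Theta>0$, inequality \eqref{eq:nkey} gives $\dot H\le-\ell^2N^2/10$, and hence $\dot\Theta\le-N/C\le-\beta/C$. Where $\Theta=0$, we have $\beta=0$. Moreover, $\Theta(t_2)\le C$ by \eqref{eq:n1}. Thus
\[
\log\frac{\ell(t)}{5R}=\int_{t_2}^t\beta\le C,
\]
which proves the first inequality in \eqref{eq:n2}.

For the second, repeat the derivation of \eqref{eq:Phi} with the constant $m=\ell(t)+R\le CR$. The bounds $N\le Cm$, $|\dot w|\le m^2$ and $|u|\le m|\delta|^{1/2}$ still hold. Now $\dot\delta=w-3\tilde u-2\beta\tilde\delta$, so the only change is an extra term $-6\rho$ in \eqref{eq:case1}. We obtain $N\le\dot\Phi+Cm(|\delta|^{1/2}+\sqrt\varepsilon)$. Integrating and using \eqref{eq:nbudget} completes the proof of \eqref{eq:n2}.

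\subsection*{The closed loop}

Let $r=\sqrt{1+\nu_0}$, with $\nu_0$ from Appendix \ref{app:vdc}. Define $\bar r$ by \eqref{eq:runmax}, with
\[
r_0=\max_i\{r(0),\,|u_i(0)|,\,|\hat v_i(0)|,\,\ell_i(0)\}.
\]
The constants $K$ below do not depend on $\varepsilon$, $d$ or the initial state.

Fix $t$ and put $L=\max_i\ell_i(t)$. By \eqref{eq:n1} and \eqref{eq:S1}, the constant $R=K(\bar r(t)+\sqrt\varepsilon L)$ is admissible in \eqref{eq:n2} for all joints. Hence $L\le K(\bar r(t)+\sqrt\varepsilon L)$. For small $\varepsilon^*$ it follows that $L$, $R$ and $\max_{[0,t]}\|\eta\|$ are all at most $K\bar r(t)$. Then \eqref{eq:pert} gives, for some $\alpha>0$ and $K_2>0$,
\begin{equation}\label{eq:n3}
\frac d{dt}r^2\le-2\alpha r^2+K_2+K\bar r\|\eta\|+K\varepsilon\bar r^2 .
\end{equation}

Let $\varrho_j=2^j\max\{r_0,\sqrt{K_2/\alpha}\}$ for $j\ge0$. Suppose that $r$ reaches $\varrho_{j+1}$, for the first time at $t_j'$. Let $t_j$ be the last earlier time at which $r=\varrho_j$. The intervals $[t_j,t_j']$ do not overlap, and $\varrho_j\le r\le\bar r\le2\varrho_j$ on the $j$th one. Integrate \eqref{eq:n3} over this interval, use \eqref{eq:n2}, and divide by $\varrho_j^2$. The result is
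\[
3\le(K\sqrt\varepsilon-\alpha)(t_j'-t_j)+\frac K{\varrho_j}+K\sum_{i=1}^n\Big(\frac1{\ell_i(t_j)}-\frac1{\ell_i(t_j')}\Big).
\]
Decrease $\varepsilon^*$ so that $K\sqrt{\varepsilon^*}\le\alpha$. Summing over $j$ shows that the number of these intervals is at most $K(1+\sum_i1/\ell_i(0))$. Thus $\bar r$ has a bound that does not depend on $\varepsilon$ or $d$, and the same holds for $\dot q$, $\hat v$, $u$, $\ell$ and $\tau$. The signals $q$ and $\hat q$ grow at most linearly, so the solution exists on $[0,\infty)$.

Finally, \eqref{eq:n2} with $t_1=0$ bounds the limiting average of $\|\eta\|$ by $K_0\sqrt\varepsilon$. By \eqref{eq:pert}, $\dot\nu\le-D+K_0(\|\eta\|+\varepsilon)$ after enlarging $K_0$. Since $\nu\ge0$, the limiting average of $D$ has a bound of the same form. \qed

\end{document}
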